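# A Tower-Type Threshold for the Resolvent Parameters of the Entropic Monotone Projection Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For suitable everywhere finite kernels, the monotone (shrinking) Bregman projection algorithm solves a consistent family of equilibrium problems whenever the resolvent parameters $r_n$ stay away from zero. We find the exact condition for the Boltzmann–Shannon and von Neumann entropies in dimension at least three, where all solutions may lie on the boundary of the domain. Let $\{r_n\}$ be prescribed in advance and shared by all bifunctions, with $\inf r_n>0$. Then the algorithm converges to a solution for every consistent finite family and every interior starting point if and only if $\sup_n(\log^*r_n-n)=\infty$. Thus even a tower of $n$ exponentials is too small a value for $r_n$. The lower bound uses two smooth Lipschitz monotone operators on $\mathbb R^3$, which are affine if $\sum 1/r_n<\infty$. If a fixed point constraint is added, no prescribed parameters guarantee convergence for the Boltzmann–Shannon entropy on $\mathbb R^3$.

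*2020 Mathematics Subject Classification.* Primary 47H05; Secondary 47J25, 90C33.

*Keywords.* Bregman projection, entropy, equilibrium problem, lower bound, shrinking projection method.

## 1. Introduction-Preliminaries

Bregman distances allow an iterative method to be fitted to its constraints, and the standard example is the entropy on the nonnegative orthant. Solutions of complementarity problems usually have vanishing coordinates, so they lie where the entropy has no gradient. This paper determines how far the convergence theorem of Cho [6] extends to that situation.

Let $E$ be a real reflexive Banach space. Let $f:E\to(-\infty,+\infty]$ be proper, convex and lower semi-continuous, with $U:=\operatorname{int}\operatorname{dom}f\neq\emptyset$. Write $f^\circ(x,y)=\lim_{t\downarrow0}(f(x+ty)-f(x))/t$. If $f$ is Gâteaux differentiable on $U$, its Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad y\in\operatorname{dom}f,\ x\in U.$$
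We call $f$ *admissible* if the following conditions hold.

**(F-1)** $f$ is strongly coercive, strictly convex on $\operatorname{dom}f$, bounded on bounded subsets of $\operatorname{dom}f$, and Gâteaux differentiable on $U$.

**(F-2)** $f^\circ(b,w-b)=-\infty$ for all $b\in\operatorname{dom}f\setminus U$ and $w\in U$.

**(F-3)** If $\{y_n\}\subset\operatorname{dom}f$ and $\{x_n\}\subset U$ are bounded and $D_f(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$.

For admissible $f$, $x\in U$ and a nonempty closed convex set $K\subset\operatorname{dom}f$, the function $D_f(\cdot,x)$ has a unique minimizer $P^f_Kx$ on $K$.

A nondecreasing function $\Phi:[1,\infty)\to[1,\infty)$ is a *gauge* for $f$ if, whenever $t\ge1$ and $x,u\in U$ satisfy $\|\nabla f(x)\|\le t$ and $\|\nabla f(u)\|\le t$, we have
$$B(x,1/\Phi(t))\subset U\qquad\text{and}\qquad D_f(x,u)\le\Phi(t)D_f(u,x).$$
Here $B(x,\delta)$ is the open ball.

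The *Boltzmann–Shannon entropy* is $\sum_j(x_j\log x_j-x_j)$ on $\mathbb R^d_+$. The *von Neumann entropy* is $\operatorname{tr}(X\log X-X)$ on the positive semidefinite real symmetric $d\times d$ matrices. Both are $+\infty$ elsewhere, and we use the Euclidean and Frobenius norms.

Let $C\subset\operatorname{dom}f$ be a closed convex set meeting $U$. For $g:C\times C\to\mathbb R$, put $EP(g)=\{x\in C:g(x,y)\ge0\ \forall y\in C\}$. All bifunctions below satisfy the conditions of Blum and Oettli [3], for all $x,y,z\in C$:

**(R-1)** $g(x,x)=0$;

**(R-2)** $\limsup_{t\downarrow0}g(tz+(1-t)x,y)\le g(x,y)$;

**(R-3)** $g(x,y)+g(y,x)\le0$;

**(R-4)** $g(x,\cdot)$ is convex and lower semi-continuous.

A continuous monotone operator $A$ gives the example $g(x,y)=\langle Ax,y-x\rangle$. For $r>0$ and $x\in U$, the resolvent $Res^g_rx$ is the point $u\in C\cap U$ such that
$$rg(u,y)+\langle\nabla f(u)-\nabla f(x),y-u\rangle\ge0,\qquad\forall y\in C.\tag{1}$$
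Given $g_1,\dots,g_m$ with $\Omega:=\bigcap_iEP(g_i)\ne\emptyset$, we study the algorithm
$$\begin{cases}x_1\in C\cap U,\quad C_1=C,\\ u_{n,i}=Res^{g_i}_{r_n}x_n,\quad i=1,\dots,m,\\ C_{n+1}=\{z\in C_n:D_f(z,u_{n,i})\le D_f(z,x_n),\ i=1,\dots,m\},\\ x_{n+1}=P^f_{C_{n+1}}x_1.\end{cases}\tag{2}$$
This is the algorithm of [6, Theorem 2.1] with all mappings equal to the identity and with $r_{n,i}=r_n$.

Shrinking projections were introduced by Takahashi, Takeuchi and Kubota [12]. Bregman projection methods for systems of equilibrium problems appear in Reich and Sabach [10] and in [6]. Theorem 2.1 of [6] assumes $\liminf_n r_{n,i}>0$ and an everywhere finite kernel, although the definitions and Lemma 2.4 there allow infinite values. The methods of Bauschke and Combettes [2] and of Combettes and Nguyen [7] allow a restricted domain, but require the target set to meet $U$. The recent theorem of Uba [13] assumes $C\subset U$ and treats the entropy on a truncated simplex.

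The closest work on boundary behavior that we know concerns a single problem. Chen, Li and So [5] showed that Bregman proximal-type methods can stay near a *spurious* boundary point for any prescribed finite time. Langenberg [9] proved, under mild assumptions, that a limit of the Bregman proximal point algorithm is nevertheless a solution.

We show that (2) can converge to a spurious point, and we find exactly which parameters prevent this. Put
$$\operatorname{tow}(0)=1,\qquad\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)},\qquad\log^*t=\min\{j\ge0:t\le\operatorname{tow}(j)\}.$$
For either entropy, with $d\ge3$, $m\ge2$ and $\inf r_n>0$, convergence to a solution for all data holds if and only if there is no $k$ such that $r_n\le\operatorname{tow}(n+k)$ for all $n$ (Corollary 2.3). The tower appears because one projection can exponentiate the size of $\nabla f(x_n)$, while a resolvent detects a spurious point only when $r_n$ is large compared with that size.

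We need four lemmas. The first three are standard in substance, but we require them without assuming that $\Omega$ meets $U$.

**Lemma 1.1.** [3] *Let $K\subset E$ be nonempty, closed and convex, and let $g$ satisfy (R-1)–(R-4) on $K$. Then $x\in EP(g)$ if and only if $g(y,x)\le0$ for all $y\in K$. In particular, $EP(g)$ is closed and convex. If $K$ is bounded, then $EP(g)\neq\emptyset$.*

**Lemma 1.2.** *Let $f$ be admissible, $x\in U$ and $r>0$. Then (1) has a unique solution $u\in C\cap U$, and*
$$D_f(y,u)-D_f(y,x)+D_f(u,x)\le-rg(y,u),\qquad\forall y\in C.\tag{3}$$
*In particular, if a closed convex set $K\subset\operatorname{dom}f$ meets $U$, then $P^f_Kx\in U$ and*
$$D_f(y,P^f_Kx)+D_f(P^f_Kx,x)\le D_f(y,x),\qquad\forall y\in K.\tag{4}$$

*Proof.* Fix $w\in C\cap U$. The bifunction $G(u,y)=rg(u,y)+D_f(y,x)-D_f(u,x)$ satisfies (R-1)–(R-4). For $\rho>\|w\|$, Lemma 1.1 gives a solution $u$ of its equilibrium problem on $\{y\in C:\|y\|\le\rho\}$. Then $D_f(u,x)\le D_f(w,x)-rg(w,u)$.

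Since $g(w,\cdot)$ has a continuous affine minorant, strong coercivity bounds $\|u\|$ independently of $\rho$. For large $\rho$, the point $u$ is therefore a local, and hence a global, minimizer of the convex function $G(u,\cdot)$ on $C$. Thus, for $y\in C$ and $0<t<1$,
$$0\le rg(u,y)+\frac{D_f(u+t(y-u),x)-D_f(u,x)}{t}.$$
Let $t\downarrow0$. The choice $y=w$ and (F-2) show that $u\in U$, and an arbitrary $y$ then gives (1).

Inequality (3) follows from (R-3) and the identity
$$\langle\nabla f(u)-\nabla f(x),y-u\rangle=D_f(y,x)-D_f(y,u)-D_f(u,x).$$
If $u'$ is another solution, adding the two inequalities (1) gives $D_f(u,u')+D_f(u',u)\le0$, so $u=u'$. The last assertion is the case $g=0$. □

We write $\ell_{n,i}(z)=D_f(z,u_{n,i})-D_f(z,x_n)$ and call the inequality $\ell_{n,i}\le0$ a *cut*. Each $\ell_{n,i}$ is the restriction of a continuous affine function. As in Kimura and Takahashi [8], we identify the limit through the set $C_\infty=\bigcap_nC_n$.

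**Lemma 1.3.** *Let $f$ be admissible and let $r_n>0$. Then (2) is well defined and $\Omega\subset C_\infty$. The sequences $\{x_n\}$ and $\{u_{n,i}\}$ converge strongly to $\bar x=P^f_{C_\infty}x_1$. If $\bar x\in\Omega$, then $\bar x=P^f_\Omega x_1$.*

*Proof.* Let $p\in\Omega$. By (3),
$$\ell_{n,i}(p)\le-D_f(u_{n,i},x_n).\tag{5}$$
So each cut is either trivial or strictly satisfied at $p$. Hence $C_{n+1}$ contains $p$, and it contains $p+\varepsilon(x_1-p)\in U$ for small $\varepsilon>0$. By Lemma 1.2, the iteration continues in $U$.

The sequence $D_f(x_n,x_1)$ is nondecreasing and bounded by $D_f(p,x_1)$, so $\{x_n\}$ is bounded. For $k>n$, (4) gives $D_f(x_k,x_n)\le D_f(x_k,x_1)-D_f(x_n,x_1)$. By (F-3), $\{x_n\}$ converges to some $\bar x\in C_\infty$. Lower semi-continuity gives
$$D_f(\bar x,x_1)\le\lim_nD_f(x_n,x_1)\le D_f(z,x_1),\qquad\forall z\in C_\infty.$$
Therefore $\bar x=P^f_{C_\infty}x_1$, and
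$$D_f(\bar x,u_{n,i})\le D_f(\bar x,x_n)\le D_f(\bar x,x_1)-D_f(x_n,x_1)\to0.$$

To conclude from (F-3), we check that $\{u_{n,i}\}$ is bounded. By (4) and (5), $D_f(u_{n,i},x_n)\le D_f(p,x_1)$. Suppose that $\|u_{n,i}-x_n\|\to\infty$ along a subsequence. By convexity, the point $y_n\in[x_n,u_{n,i}]$ at distance $1$ from $x_n$ satisfies $D_f(y_n,x_n)\to0$, contrary to (F-3). The last assertion follows from $\Omega\subset C_\infty$. □

**Lemma 1.4.** *Both entropies are admissible and have the gauge $\Phi(t)=e^{2t}$.*

*Proof.* Condition (F-1) is classical; see [4] for matrices. In both cases $\nabla f(x)=\log x$ becomes unbounded at the boundary, which gives (F-2) by [11, Lemma 26.2]. Condition (F-3) follows from compactness, continuity and strict convexity on the closed domain, because
$$D_f(y,x)\ge f(x)+f(y)-2f\big(\tfrac{x+y}2\big).$$

If $\|\log x\|\le t$, the coordinates or eigenvalues of $x$ lie in $[e^{-t},e^t]$, so $B(x,e^{-t})\subset U$. For $\lambda,\mu$ in this interval, Taylor's formula places $\Delta(\lambda,\mu)=\lambda\log(\lambda/\mu)-\lambda+\mu$ between $e^{-t}(\lambda-\mu)^2/2$ and $e^{t}(\lambda-\mu)^2/2$. Thus $\Delta(\lambda,\mu)\le e^{2t}\Delta(\mu,\lambda)$. Summing over coordinates proves the vector case. For matrices, use
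$$D_f(X,Y)=\sum_{j,k}\langle v_j,w_k\rangle^2\Delta(\lambda_j,\mu_k),$$
where $(\lambda_j,v_j)$ and $(\mu_k,w_k)$ are orthonormal eigensystems of $X$ and $Y$. □

## 2. Main results

We begin with the lower bound. Let $f$ be the Boltzmann–Shannon entropy, $C=\mathbb R^d_+$ and $g(x,y)=\langle Ax,y-x\rangle$. Then $x\in C$ belongs to $EP(g)$ exactly when $Ax\ge0$ and $\langle Ax,x\rangle=0$. For $x,u\in U$, we have
$$u=Res^g_rx\iff\log x-\log u=rAu,\tag{6}$$
$$D_f(z,u)-D_f(z,x)=\langle\log x-\log u,z\rangle+\sum_j(u_j-x_j).\tag{7}$$

**Theorem 2.1.** *Let $f$ be the Boltzmann–Shannon entropy on $\mathbb R^3$ and let $C=\mathbb R^3_+$. Suppose that $\inf r_n>0$ and that, for some $k$, $r_n\le\operatorname{tow}(n+k)$ for all $n$. Then there are $x_1\in U$ and two Lipschitz monotone $C^\infty$ operators $A_1,A_2:\mathbb R^3\to\mathbb R^3$ such that, for $g_i(x,y)=\langle A_ix,y-x\rangle$:*

*(a) $\Omega=\{0\}$;*

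*(b) the sequence (2) converges to $(\bar s,0,0)$ with $\bar s\ge3/2$, which solves neither equilibrium problem.*

*If $\sum1/r_n<\infty$, then $A_1$ and $A_2$ can be chosen affine.*

*Proof.* **Step 1: the operators.** Put $R_n=r_n$ if $\sum1/r_n<\infty$, and $R_n=2^nr_n$ otherwise. Multiplying all $r_n$ by a positive constant and dividing the operators by it does not change (2). We may therefore assume that
$$r_n\ge2,\qquad\sum_n1/R_n\le1/4.$$
Since $\operatorname{tow}(j)\ge2^j$ and $\operatorname{tow}(j+1)\ge\operatorname{tow}(j)^2$, we may increase $k$ so that $e^{2R_n}\le\operatorname{tow}(n+k)$ for all $n$.

The operators are
$$A_1(s,a,b)=(\psi(s)+a,\,-s,\,3),\qquad A_2(s,a,b)=(\psi(s)+b,\,3,\,-s),$$
where $\psi$ is a nondecreasing function with $\psi(0)=0$, to be chosen in Step 3. Each is the sum of a constant, a skew-symmetric linear map and the monotone map $(\psi(s),0,0)$, so each is monotone. Within $C$, we have $EP(g_1)=\{s=b=0\}$ and $EP(g_2)=\{s=a=0\}$. This proves (a).

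**Step 2: the trajectory.** Fix an integer $W_1\ge\operatorname{tow}(1+k)$ and put $s_1=2$. We construct points
$$x_n=(s_n,\eta_n,\eta_n),\qquad\eta_n=W_n^{-5},$$
such that
$$W_{n+1}\ge e^{W_n},\qquad\frac1{2R_n}\le s_n-s_{n+1}\le\frac2{R_n}.\tag{8}$$
Suppose that $x_1,\dots,x_n$ have been constructed. Then $3/2\le s_n\le2$ and $W_n\ge\operatorname{tow}(n+k)\ge e^{2R_n}\ge e^8$. In particular, $W_n\ge4\max\{R_1,R_n\}$.

The continuous function $\sigma\mapsto R_n\eta_n\exp(r_ns_ne^{-\sigma})$ maps $[0,W_n^{-3}]$ into $(0,W_n^{-3})$. Choose a fixed point $\sigma_n$ and put
$$\xi_n=s_ne^{-\sigma_n},\qquad a_n=\eta_ne^{r_n\xi_n},\qquad G_n=a_n+\eta_ne^{-3r_n}-2\eta_n.$$
Then $\sigma_n=R_na_n$ and $1<s_n-2\sigma_n\le\xi_n<s_n$. Since $r_n\xi_n\ge2$, we have $a_n/2\le G_n\le a_n$. Define
$$Q_n=\frac{r_n(3-\xi_n)}{2\sigma_n},\qquad c_n=\frac{s_n-\xi_n-G_n}{\sigma_n}.$$
We have $1\le3-\xi_n\le2$, $r_n/\sigma_n\le1/a_n\le W_n^5$ and $\xi_n\le(s_n-\xi_n)/\sigma_n\le s_n$. Therefore
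$$W_n^3\le Q_n\le W_n^5,\qquad s_n-2\sigma_n-\frac1{R_n}\le c_n\le s_n-\frac1{2R_n}.\tag{9}$$
Let $s_{n+1}$ be the unique root in $(0,c_n)$ of $s+2Q_n\eta_1(s/2)^{Q_n}=c_n$, and put
$$\eta_{n+1}=\eta_1(s_{n+1}/2)^{Q_n}.\tag{10}$$

By (9), $s_{n+1}\le s_n-1/(2R_n)$. Hence
$$\frac{s_{n+1}}2\le\frac{s_2}2\le1-\frac1{4R_1}\le e^{-1/W_n}.$$
It follows that $\eta_{n+1}\le e^{-W_n^2}$, so $W_{n+1}=\eta_{n+1}^{-1/5}\ge e^{W_n}$. Moreover, $2Q_n\eta_{n+1}\le2W_n^5e^{-W_n^2}\le W_n^{-3}$. Using (9) again,
$$s_n-s_{n+1}\le\frac1{R_n}+3W_n^{-3}\le\frac2{R_n}.$$
This proves (8). In particular, $x_n\to(\bar s,0,0)$ with $\bar s\ge3/2$.

**Step 3: the function $\psi$.** We require
$$\psi(\xi_n)=\psi_n:=(R_n/r_n-1)a_n,\qquad\forall n.\tag{11}$$
If $R_n=r_n$, take $\psi=0$. The operators are then affine.

Otherwise $\psi_n=(2^n-1)a_n$, so $W_n^{-5}\le\psi_n\le\sigma_n\le W_n^{-3}$. By (8), the sequence $\{\psi_n\}$ decreases to $0$, and
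$$\theta_n:=\xi_n-\xi_{n+1}\ge s_n-2\sigma_n-s_{n+1}\ge\frac1{4R_n}\ge\frac1{2\log W_n}.$$
Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$\psi(s)=\sum_{n\ge1}(\psi_n-\psi_{n+1})\,\chi\Big(\frac{s-\xi_{n+1}}{\theta_n}\Big).$$
This function is nondecreasing, vanishes at $0$ and satisfies (11). The $j$-th derivative of its $n$-th term is at most $\|\chi^{(j)}\|_\infty W_n^{-3}(2\log W_n)^j$ in absolute value, and these bounds are summable in $n$. Hence $\psi$ is $C^\infty$ and Lipschitz.

**Step 4: the points $x_n$ are the iterates of (2).** By (11), $\sigma_n=r_n(\psi(\xi_n)+a_n)$. So (6) shows that the resolvents at $x_n$ are
$$u_{n,1}=(\xi_n,\,a_n,\,\eta_ne^{-3r_n}),\qquad u_{n,2}=(\xi_n,\,\eta_ne^{-3r_n},\,a_n).$$
By (7),
$$\ell_{n,1}(s,a,b)=\sigma_n(s-c_n)-r_n\xi_na+3r_nb,$$
and $\ell_{n,2}$ is obtained by exchanging $a$ and $b$. In particular,
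$$\ell_{n,i}(s,\eta,\eta)=\sigma_n(s+2Q_n\eta-c_n),\qquad i=1,2.$$
Both functions vanish at $x_{n+1}$. Since $\{s_j\}$ and $\{\eta_j\}$ decrease, both are nonpositive at every $x_j$ with $j>n$. Thus $x_{n+1}\in C_{n+1}$.

By (10),
$$\nabla f(x_1)-\nabla f(x_{n+1})=\log\frac2{s_{n+1}}\,(1,Q_n,Q_n)=\frac{\log(2/s_{n+1})}{2\sigma_n}\big(\nabla\ell_{n,1}+\nabla\ell_{n,2}\big).$$
The last coefficient is positive. Hence $\langle\nabla f(x_1)-\nabla f(x_{n+1}),z-x_{n+1}\rangle\le0$ for every $z\in C_{n+1}$, which means that $x_{n+1}=P^f_{C_{n+1}}x_1$. This proves (b). □

The converse bound holds for every admissible kernel with a gauge.

**Theorem 2.2.** *Let $f$ be an admissible function on a reflexive Banach space, with gauge $\Phi$. Let $r_n>0$, and let $g_1,\dots,g_m$ satisfy (R-1)–(R-4) with $\Omega\ne\emptyset$. If the sequence (2) does not converge strongly to $P^f_\Omega x_1$, then there is $K\ge1$ such that $r_n\le\tau_n$ for all $n$, where*
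$$\tau_1=K,\qquad\tau_{n+1}=K\Phi(\tau_n)^2.$$

*Proof.* Put $L_n=1+\|\nabla f(x_n)\|$. The constants $M_1,M_2,\dots$ below are at least $1$ and do not depend on $n$.

We first record a gradient estimate. Let $y\in U$ and $B(z,\delta)\subset U$ with $\delta\le1$. For $\|v\|<1$,
$$0\le D_f(z+\delta v,y)=D_f(z,y)+f(z+\delta v)-f(z)-\delta\langle\nabla f(y),v\rangle.$$
So, for $z$ in a fixed bounded set, (F-1) gives
$$\delta\|\nabla f(y)\|\le D_f(z,y)+M_1.\tag{12}$$

By Lemma 1.3, $\bar x\notin EP(g_i)$ for some $i$. By Lemma 1.1, there is $w\in C$ with $g_i(w,\bar x)>0$. Since $u_{n,i}\to\bar x$, the numbers $g_i(w,u_{n,i})$ exceed a positive constant for large $n$. Inequality (3) gives
$$r_ng_i(w,u_{n,i})\le D_f(w,x_n)\le M_2L_n.$$
After adjusting the constant for finitely many indices, we get $r_n\le M_3L_n$ for all $n$.

For each $j$, the function $g_j(x_1,\cdot)$ is bounded below on bounded subsets of $C$. Using (3) again,
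$$D_f(x_1,u_{n,j})\le D_f(x_1,x_n)-r_ng_j(x_1,u_{n,j})\le M_4L_n.$$
Apply (12) with $z=x_1$. We obtain $M_5$ such that $t_n:=M_5L_n$ bounds $r_n$, $\|\nabla f(x_n)\|$ and every $\|\nabla f(u_{n,j})\|$.

Next, we find a point of $C_{n+1}$ that is not too close to the boundary. Fix $p\in\Omega$ and put
$$\Lambda_n=\Phi(t_n),\qquad z_n=\frac{x_n+\Lambda_np}{1+\Lambda_n}\in C_n.$$
By (5) and the definition of a gauge,
$$(1+\Lambda_n)\,\ell_{n,j}(z_n)\le D_f(x_n,u_{n,j})-\Lambda_nD_f(u_{n,j},x_n)\le0,\qquad j=1,\dots,m.$$
Thus $z_n\in C_{n+1}$. Since $B(x_n,1/\Lambda_n)\subset U$ and $p\in\operatorname{dom}f$, convexity gives $B(z_n,1/(2\Lambda_n^2))\subset U$. By (4) and convexity,
$$D_f(z_n,x_{n+1})\le D_f(z_n,x_1)\le D_f(p,x_1).$$
Now (12), with $z=z_n$ and $y=x_{n+1}$, yields $t_{n+1}\le M_6\Phi(t_n)^2$. With $K=\max\{t_1,M_6\}$, induction gives $r_n\le t_n\le\tau_n$. □

For the entropies the two bounds match.

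**Corollary 2.3.** *Let $d\ge3$, $m\ge2$ and $\inf r_n>0$. Let $f$ be the Boltzmann–Shannon entropy on $\mathbb R^d$ or the von Neumann entropy on symmetric $d\times d$ matrices. The following are equivalent.*

*(i) For every closed convex $C\subset\operatorname{dom}f$, every $x_1\in C\cap U$ and all $g_1,\dots,g_m$ satisfying (R-1)–(R-4) with $\Omega\ne\emptyset$, the sequence (2) converges to $P^f_\Omega x_1$.*

*(ii) $\sup_n(\log^*r_n-n)=\infty$.*

*If (ii) fails, there are such data for which the limit lies outside $\Omega$.*

*Proof.* Condition (ii) fails exactly when $r_n\le\operatorname{tow}(n+k)$ for some $k$ and all $n$. In that case use Theorem 2.1, with zero operator components in the additional coordinates and with $g_3=\dots=g_m=0$. For matrices, take $C$ to be the nonnegative diagonal matrices, on which the two entropies and their gradients agree.

Conversely, suppose that (i) fails. Theorem 2.2 and Lemma 1.4 give $r_n\le\tau_n$, where $\tau_n\ge1$ and $\tau_{n+1}=Ke^{4\tau_n}$. Choose $\beta\ge5$ with $\beta K\le e^{\beta-4}$. Then
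$$\beta\tau_{n+1}\le e^{\beta-4+4\tau_n}\le e^{\beta\tau_n}.$$
If $\beta\tau_1\le\operatorname{tow}(1+k)$, it follows that $r_n\le\operatorname{tow}(n+k)$ for all $n$. □

For example, $r_n=\operatorname{tow}(n+100)$ fails for a pair of linear complementarity problems. On the other hand, $r_n=\operatorname{tow}(n+k_n)$ always succeeds if $\{k_n\}\subset\mathbb N$ is unbounded.

The starting point in Theorem 2.1 depends on $\{r_n\}$. It can be made uniform by increasing the dimension.

**Corollary 2.4.** *Let $\{r_n\}$ be as in Theorem 2.1. For some $d$, there are two Lipschitz monotone $C^\infty$ operators on $\mathbb R^d$ with the following property. For the Boltzmann–Shannon entropy and $C=\mathbb R^d_+$, we have $\Omega=\{0\}$, while (2) started at $(1,\dots,1)$ has a nonzero limit. The operators can be chosen affine if $\sum1/r_n<\infty$.*

*Proof.* In the notation of the proof of Theorem 2.1, let $N=2/\eta_1=2W_1^5$ and $d=N+2$. Put
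$$\pi z=\eta_1(z_1+\dots+z_N,\,z_{N+1},\,z_{N+2}),\qquad\iota(s,a,b)=(s/2,\dots,s/2,\,a/\eta_1,\,b/\eta_1),$$
and $\tilde A_i=\eta_1^{-1}\pi^*A_i\pi$. These operators are monotone, and their only common solution is $0$.

We have $\pi\iota=I$, $\iota x_1=(1,\dots,1)$ and $\log\iota x-\log\iota u=\eta_1^{-1}\pi^*(\log x-\log u)$. By (6) and (7), the resolvents at $\iota x_n$ are $\iota u_{n,i}$, and the cuts are $\ell_{n,i}\circ\pi\le0$. Applying $\eta_1^{-1}\pi^*$ to the optimality condition in Step 4 shows that the iterates are $\iota x_n$. □

The need for a tower depends on the kernel.

**Corollary 2.5.** *Let $f(x)=-\sum_j\sqrt{1-x_j^2}$ on $[-1,1]^d$, and let $r_n=\exp(7^n)$. Then (2) converges to $P^f_\Omega x_1$ for every finite family satisfying (R-1)–(R-4) with $\Omega\ne\emptyset$.*

*Proof.* Admissibility follows as in Lemma 1.4. If $t\ge1$ and $\|\nabla f(x)\|\le t$, then $1-x_j^2\ge1/(2t^2)$, so $1-|x_j|\ge1/(4t^2)$. On a segment joining two such points, the Hessian lies between $I$ and $3t^3I$. Hence $\Phi(t)=4t^3$ is a gauge. The sequence in Theorem 2.2 then satisfies $\log\tau_n=O(6^n)$, so it cannot dominate $\{r_n\}$. □

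We now restore the fixed point constraint of [6]. For one mapping, one bifunction and pseudocontraction constant $\kappa=0$, the algorithm there reads
$$\begin{cases}y_n=\nabla f^*\big(\alpha_n\nabla f(x_n)+(1-\alpha_n)\nabla f(Tx_n)\big),\quad u_n=Res^g_{r_n}y_n,\\ C_{n+1}=\{z\in C_n:D_f(z,u_n)\le D_f(z,y_n)\le D_f(z,x_n)\},\\ x_{n+1}=P^f_{C_{n+1}}x_1,\end{cases}\tag{13}$$
with $C_1=C$. In this setting no rate of growth is sufficient.

**Theorem 2.6.** *Let $f$ be the Boltzmann–Shannon entropy on $\mathbb R^3$, $C=\mathbb R^3_+$ and $x_1=(1,1,1)$. Let $g(x,y)=\langle Ax,y-x\rangle$ with $A(s,t,h)=(h,1,-s)$. For any sequences $r_n>0$ and $\alpha_n\in[0,1)$, there is a continuous $T:C\to C$ with $T(U)\subset U$ and fixed point set $F(T)$ such that:*

*(a) $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in U$;*

*(b) $F(T)\cap EP(g)=\{0\}$;*

*(c) (13) is well defined, and $0$ is not a cluster point of $\{x_n\}$.*

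*Proof.* Put
$$\mu_1=1,\qquad\mu_{n+1}=\frac{\mu_n}{2(1+r_n)},\qquad\delta_n=\min\Big\{e^{-2},\ \tfrac12\mu_{n+1}e^{-r_n}\Big\}.$$
Choose a continuous nondecreasing $\omega:[0,\infty)\to[0,1)$, positive on $(0,\infty)$, with $\omega(2^{1-n})^{1-\alpha_n}\le\delta_n$ for all $n$. Define $T(s,t,h)=(s,t,h\omega(h))$. Then $F(T)=\{h=0\}$ and $EP(g)=\{s=t=0\}$, so (a) and (b) follow from (7) and these descriptions. Every nontrivial cut in (13) is strictly satisfied at $0$. As in Lemma 1.3, the iteration is therefore well defined in $U$.

Write $x_n=(s_n,t_n,h_n)$ and $q=(1,0,0)$. We prove by induction that
$$s_n\le1,\qquad t_n\ge\mu_n,\qquad h_n\le2^{1-n},\qquad q\in C_n.$$
These hold for $n=1$. Assume them up to $n$. Then $y_n=(s_n,t_n,\eta_n)$ with $\eta_n\le\delta_nh_n$. The cut $D_f(z,y_n)\le D_f(z,x_n)$, for $z=(s,t,h)$, reads $h\log(h_n/\eta_n)\le h_n-\eta_n$. It holds at $q$ and forces $h_{n+1}\le h_n/2$.

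By (6), $u_n=(s',t_ne^{-r_n},h')$ with $s'\le s_n\le1$ and $h'\le\eta_ne^{r_n}\le\mu_{n+1}/2$. By (7), the resolvent cut is $h's+t-s'h\le\gamma_n$, where
$$\gamma_n\ge t_n\frac{1-e^{-r_n}}{r_n}-\eta_n\frac{e^{r_n}-1}{r_n}\ge\frac{\mu_n}{1+r_n}-\eta_ne^{r_n}\ge\frac32\mu_{n+1}.$$
Since $\{\mu_j\}$ decreases, every point of $C$ with $s\le1$ and $t<\mu_{n+1}$ strictly satisfies the first $n$ resolvent cuts. In particular, $q\in C_{n+1}$.

By the Karush–Kuhn–Tucker conditions, $-\log x_{n+1}$ is a nonnegative combination of the normals of the active cuts. All these normals have nonnegative first coordinate, so $s_{n+1}\le1$. If $t_{n+1}<\mu_{n+1}$, then no resolvent cut is active. The remaining normals have zero second coordinate, which gives $t_{n+1}=1$, a contradiction. The induction is complete.

Consequently $D_f(x_n,x_1)\le D_f(q,x_1)=2<3=D_f(0,x_1)$ for all $n$, which proves (c). □

**Remark 2.7.** The restriction $m\ge2$ in Corollary 2.3 cannot be removed: for $m=1$ and admissible $f$, the condition $\inf r_n>0$ suffices. Indeed, suppose that $g_1(w,\bar x)>0$ for some $w\in C$. By (3), there are $\delta,M>0$ such that $\ell_{n,1}(w)\le-\delta r_n$ and $\ell_{n,1}(x_1)\le Mr_n$ for large $n$. So a point $w'\in(w,x_1]\cap U$ near $w$ satisfies all but finitely many cuts. By (5), a point of $(p,w']$ near $p\in\Omega$ satisfies all of them. Hence $C_\infty$ meets $U$, and $\bar x\in U$. Since $D_f(w,\cdot)$ is continuous on $U$, we get $\delta r_n\le D_f(w,x_n)-D_f(w,u_{n,1})\to0$, a contradiction.

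**Remark 2.8.** The exact threshold above concerns the two entropies, finite families, and one prescribed sequence $\{r_n\}$ shared by all bifunctions. For other kernels, Theorem 2.2 gives only a sufficient condition. We have not determined the exact condition for those kernels, or for parameters $r_{n,i}$ that depend on the index.
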